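# The Price of Derandomizing Dual Volume Sampling in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ columns from an $n\times m$ matrix whose columns arrive one at a time, when only $k$ may be kept and a discarded column cannot be recalled. Because dual volume sampling is Strongly Rayleigh, a randomized rule can match its offline guarantee in this model. Offline, that guarantee can also be met deterministically. We prove that in one pass it cannot. Every deterministic rule loses a factor $\exp(\Omega(n/(k-n+1)))$, and a bounded loss requires about $n\log^2 m$ columns. We give polynomial time algorithms that nearly match both bounds. Two consequences follow. First, Gaussian elimination has exponential worst-case growth under every deterministic pivoting rule that looks ahead only within panels of bounded width. Second, deterministic one-pass spectral sparsification takes $n\varepsilon^{-2}\log^2 m$ columns, up to a factor $O(\log^2(\varepsilon^{-1}\log m))$, over a wide range of parameters.

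## 1 Introduction

Experimental design, preconditioning and graph sparsification all call for a few columns of a wide matrix $A=[a_1,\dots,a_m]\in\mathbb R^{n\times m}$ that represent the others with small coefficients. We measure a set $S\subseteq[m]$ by its *stretch*
$$\operatorname{St}(S;A)=\min\{\|X\|_F^2: A_SX=A\}. \tag{1.1}$$
This equals $\|A_S^\dagger A\|_F^2$ if $A_S$ spans the columns of $A$, and is infinite otherwise. It is the A-optimality criterion when $A$ has orthonormal rows, the total prediction variance in regression, and the usual stretch when $S$ is a spanning tree of a graph.

*Dual volume sampling* (DVS) draws a set of size $k$, where $n\le k\le m$, with probability proportional to $\det(A_SA_S^\top)$. Avron and Boutsidis [1] showed that it satisfies
$$\mathbb E\operatorname{St}(S;A)\le n\,\frac{m-n+1}{k-n+1}. \tag{1.2}$$
Polynomial time samplers were given by Li, Jegelka and Sra [15] and by Dereziński and Warmuth [8]. The former also derandomized their sampler with no loss in (1.2), and proved that DVS is Strongly Rayleigh.

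These methods need all columns at once. In this work the columns arrive in order and there are only $k$ slots. A *one-pass rule* produces sets $S_0=\emptyset, S_1,\dots,S_m$ with
$$S_t\subseteq S_{t-1}\cup\{t\},\qquad |S_t|\le k,$$
where $S_t$ depends only on $n,k,m$ and $a_1,\dots,a_t$. We place no limit on its computation, or on what it remembers about discarded columns. The Strong Rayleigh property implies that a randomized one-pass rule attains (1.2). We ask whether derandomization survives as well.

**Contributions.** It does not. Put
$$\alpha=\frac{\sqrt{nk}}{k-n+1}.$$
This is of order $n/(k-n+1)$ for $k\le 2n$, and of order $\sqrt{n/k}$ for $k\ge 2n$.

- We give a deterministic polynomial time rule with stretch $O(nm/k)\cdot(7m/k)^{10\alpha}$. It stores $O(kn)$ numbers (Theorem 2).
- We show that every deterministic rule has worst-case stretch $\Omega(nm/k)\cdot e^{\Omega(n/(k-n+1))}$ (Theorem 5). For $m=O(n)$ this matches the algorithm up to the constant in the exponent. For $k=n$ it separates deterministic from randomized rules exponentially.
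- We show that spare slots remove the loss only slowly. On long streams the loss over $nm/k$ is $(m/n)^{\Omega(\sqrt{n/k}/\log(2k/n))}$ (Theorem 8). Hence about $n\log^2m$ slots are necessary and sufficient for stretch $O(nm/k)$ (Corollary 11).

The adversaries in our lower bounds look only at the sets $S_t$. The bounds therefore also hold, with probability one, for randomized rules whose stored set is visible to the source of the data.

### 1.1 Connections and implications

**Spectral sparsification.** Let $\kappa(S;A)$ be the least $\kappa\ge1$ for which some weights $w_i\ge0$ satisfy
$$AA^\top\preceq\sum_{i\in S}w_ia_ia_i^\top\preceq\kappa\, AA^\top. \tag{1.3}$$
Offline, $O(n/\varepsilon^2)$ columns give $\kappa\le1+\varepsilon$ [3]. In one pass, randomized resparsification uses $O(n\varepsilon^{-2}\log n)$ slots on a stream fixed in advance [13]. The standard deterministic method, merge-and-reduce, uses $O(n\varepsilon^{-2}\log^3m)$ slots [16]. We lower the power of the logarithm to two and show that this power cannot be lowered further. The nearest analogue we know is the theorem of Cormode and Veselý [6] that deterministic comparison-based quantile summaries need a logarithmic overhead.

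**Gaussian elimination.** Partial pivoting can produce exponentially large entries [20]. Panel rules such as tournament pivoting [9] inspect $b$ columns at a time, and the rule of Khabou, Demmel, Grigori and Gu [12] bounds the growth between panels by $(1+O(b))^{n/b}$. Shah and Urschel [18] recently used nested volume samples to show that a row order with polynomial growth always exists. We show that no deterministic rule with narrow panels can find such an order: growth $e^{\Omega(n/b)}$ is unavoidable (Corollary 7).

**Online column selection.** Much work treats the model in which a selected column is kept forever [4, 5, 21]. There the number of columns grows with the logarithm of a condition number. Robustness to adaptive inputs has been studied for bounded integer entries [11]. Our rules may evict columns, and their guarantees do not depend on conditioning. Our hard streams use columns of very different magnitudes.

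**Notation.** We write $c,C$ for positive absolute constants that may change between occurrences. Logarithms are natural. Inverses of positive semidefinite matrices are taken on their range. If $A$ is rank deficient, DVS is defined in coordinates for its column span, and (1.2) still holds.

Both $\operatorname{St}$ and $\kappa$ are invariant under $A\mapsto TA$ for invertible $T$. Stretch is additive over diagonal blocks and does not increase when rows are deleted. Appending zero columns cannot help a rule, so an adversary may stop before time $m$ and pad the stream with zeros.

## 2 One-pass Dual Volume Sampling

We first record what randomness achieves, and then give the deterministic algorithms.

### 2.1 Sampling

The following is a direct consequence of known results. It serves as our benchmark, and we make no claim about its running time or memory.

**Proposition 1.** *There is a randomized one-pass rule whose output, for every fixed $A$, is a dual volume sample. In particular it satisfies (1.2).*

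*Proof.* Keep the first $k$ columns. Let $\mu_t$ be the DVS law for the first $t$ columns. It suffices to couple $X\sim\mu_{t-1}$ and $Y\sim\mu_t$ so that $Y\subseteq X\cup\{t\}$. The rule then draws $S_t$ from the law of $Y$ given $X=S_{t-1}$.

Suppose $a_t$ lies in the span of the earlier columns. Then $\mu_t(\cdot\mid t\notin S)=\mu_{t-1}$. The measure $\mu_t$ is Strongly Rayleigh [15, Theorem 6], so it has the stochastic covering property [17]: the laws $\mu_t(\cdot\mid t\notin S)$ and $\mu_t(\cdot\mid t\in S)$, when both are defined, have a coupling $(X,Y)$ with $Y\setminus\{t\}\subseteq X$. Use this coupling with probability $\mu_t(t\in S)$, and otherwise put $Y=X$.

If $a_t$ is outside the span, then $t\in Y$ always, and $Y\setminus\{t\}$ is a dual volume sample of size $k-1$ from the earlier columns. By Cauchy–Binet, adding a uniformly random further element of $[t-1]$ to it gives a set $X$ with law $\mu_{t-1}$. ∎

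### 2.2 Deterministic selection

**Theorem 2 (Upper bound).** *For all $n\le k\le m$, Algorithm 1 returns a set $S$ with*
$$\operatorname{St}(S;A)\le16\,n\,(7m/k)^{1+10\alpha}.$$

Each stored column carries a weight $w_j$ and a credit $c_j$. If its credit covers the damage of removing it, we evict it. If not, doubling its weight yields a gain, which we add to its credit. Damage and gain are measured by
$$f(M,N)=\tfrac1p\operatorname{tr}\big[(N^{-1}M)^p\big],\qquad p=\lfloor\sqrt{k/n}\rfloor.$$
Trace potentials of this kind come from offline sparsification [3, 14]. Set
$$\lambda=\frac{pn}{k+1}\in(0,1),\qquad \gamma=\frac{\lambda(1-\lambda)(k+1)}{4m}.$$

> **Algorithm 1: Evict or double**
>
> Start with $S=\emptyset$ and $M=0$. For $t=1,\dots,m$:
>
> 1. Add $t$ to $S$, set $w_t=c_t=1$, and add $a_ta_t^\top$ to $M$.
> 2. While $|S|=k+1$:
>    - With $N=\sum_{j\in S}w_ja_ja_j^\top$, compute $\ell_j=w_ja_j^\top N^{-1}a_j$ and $h_j=w_ja_j^\top(N^{-1}M)^pN^{-1}a_j$.
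>    - Choose $j\in S$ minimizing $p\ell_j+\gamma c_j$.
>    - If $h_j\le(1-p\ell_j)c_j$, remove $j$ from $S$. Otherwise set $w_j\leftarrow2w_j$ and $c_j\leftarrow 2c_j/(1+p\ell_j)$.

The analysis uses the following estimates, proved in Appendix A.

**Lemma 3 (Rank-one updates).** *Let $M,N\succeq0$ have the same range, let $v$ lie in that range, and write $f=f(M,N)$.*

1. *For every vector $a$, we have $f(M+aa^\top,N+aa^\top)\le f+1/p$.*
2. *If $\ell=v^\top N^{-1}v<1/p$ and $h=v^\top(N^{-1}M)^pN^{-1}v$, then*
$$f(M,N-vv^\top)\le f+\frac h{1-p\ell},\qquad f(M,N+vv^\top)\le f-\frac h{1+p\ell}.$$
3. *If $\ell'=v^\top M^{-1}v<1/p$, $h'=v^\top(N^{-1}M)^{p-1}N^{-1}v$ and $0\le y\le1$, then*
$$f(M-vv^\top,N)\le f-\frac{h'}{1+p\ell'},\qquad f(M+yvv^\top,N)\le f+\frac{yh'}{1-p\ell'}.$$

*Proof of Theorem 2.* We claim that throughout step $t$ the matrices $M$ and $N$ have the same range, and
$$f(M,N)+\sum_{j\in S}c_j\le(1+1/p)\,t. \tag{2.1}$$
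Lemma 3(1) handles arrivals. Inside the loop, $\sum_j\ell_j\le n$, and $\sum_jc_j\le2m$ by (2.1). Averaging over the $k+1$ stored columns shows that the chosen one satisfies
$$p\ell_j+\gamma c_j\le\nu:=\lambda+\tfrac12\lambda(1-\lambda)<1. \tag{2.2}$$
Thus $\ell_j<1$, and an eviction preserves the range. By Lemma 3(2), an eviction raises $f$ by at most $c_j$. A doubling lowers $f$ by at least $c_j(1-p\ell_j)/(1+p\ell_j)$, which is exactly the increase in $c_j$. This proves (2.1).

Next we bound the weights. Fix a column and let $z=1/(\gamma c_j)$. By (2.2), a doubling requires $z\ge1/\nu$, and it replaces $z$ by
$$\frac{1+p\ell_j}2\,z\le\frac{1+\nu}2\,z-\frac12.$$
So each doubling multiplies $z+1/(1-\nu)$ by at most $(1+\nu)/2$. If the column is doubled $r$ times, its state just before the last doubling gives
$$\Big(\frac2{1+\nu}\Big)^{r-1}\le\frac{1/\gamma+1/(1-\nu)}{1/\nu+1/(1-\nu)}=\frac{\nu(1-\nu)}\gamma+\nu\le\frac{7m}k.$$
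Here we used $\nu(1-\nu)\le\frac32\lambda(1-\lambda)$. Since $\lambda\le\sqrt{nk}/(k+1)$ and $\sqrt{nk}\le(n+k)/2$, we also have
$$\frac{\log2}{\log\frac2{1+\nu}}\le1+\frac{2\nu}{1-\nu}\le1+\frac{4\lambda}{1-\lambda}\le1+8\alpha.$$
Hence all weights are at most $w_{\max}=2(7m/k)^{1+8\alpha}$. In particular, the loop terminates.

Finally, $N\preceq w_{\max}A_SA_S^\top$. By (2.1) and Hölder's inequality,
$$\operatorname{St}(S;A)\le w_{\max}\operatorname{tr}(N^{-1}M)\le w_{\max}\,n\Big(\frac{(p+1)m}n\Big)^{1/p}\le8n\,w_{\max}\Big(\frac mk\Big)^{2\alpha}.$$
The last step uses $k/n<(p+1)^2$, $(p+1)^{3/p}\le8$ and $1/p\le2\alpha$. ∎

**Complexity.** Each column is doubled $O((1+\alpha)\log(7m/k))$ times, and each iteration of the loop takes $O(kn^2)$ arithmetic operations. Apart from the stored columns, the algorithm keeps only $M$, the weights and the credits.

### 2.3 Two-sided approximation

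To obtain the upper inequality in (1.3), we let the credits form a matrix too.

**Theorem 4 (Sparsification).** *For $256n\le k\le m$, a deterministic polynomial time one-pass rule storing $O(kn)$ numbers finds weights satisfying (1.3) with $\kappa\le\exp\big(C\sqrt{n/k}\,\log m\big)$.*

*Proof.* Let $Q=\sum_{j\in S}c_ja_ja_j^\top$ and $\delta=2pn/k\le1/8$. We use the potential
$$f(M,N)+\Big[f(Q,M)+\sum_{j\in S}c_j\Big].$$
Arrivals are treated as in Algorithm 1, and each adds at most $3$.

In the loop, let $\ell_j',h_j'$ be the quantities of Lemma 3(3) for $f(Q,M)$ and $v=\sqrt{c_j}\,a_j$, and put $H_j=h_j'+c_j$. Choose $j$ minimizing $\ell_j+\ell'_j$. These sums total at most $2n$, so $p\ell_j\le\delta$ and $p\ell_j'\le\delta$.

If $h_j/(1-\delta)\le H_j/(1+\delta)$, evict $j$. By Lemma 3 the potential does not increase. Otherwise double $w_j$ and multiply $c_j$ by $2-4\delta$. The first term then falls by at least $h_j/(1+\delta)\ge H_j(1-\delta)/(1+\delta)^2$. The bracket rises by at most $(1-4\delta)H_j/(1-\delta)$, which is no larger.

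So the potential never exceeds $3m$. Each doubling multiplies a credit by at least $3/2$, so each column is doubled $O(\log m)$ times. Therefore $w_j/c_j\le(1-2\delta)^{-O(\log m)}\le e^{C\delta\log m}$, and
$$(3pm)^{-1/p}M\preceq N\preceq e^{C\delta\log m}Q\preceq e^{C\delta\log m}(3pm)^{1/p}M.$$
Both $\delta$ and $1/p$ are $O(\sqrt{n/k})$, and $p\le m$. Rescaling the weights gives (1.3). ∎

## 3 Few Spare Slots and Exponential Loss

**Theorem 5 (Exponential lower bound).** *Let $n\le k\le m$ and $m\ge2n$. For every deterministic one-pass rule there is a matrix $A$ with*
$$\operatorname{St}(S_m;A)\ge c\,\frac{nm}k\exp\Big(\frac{c\,n}{k-n+1}\Big).$$

When a basis column is exchanged, the coefficients of the discarded columns undergo a step of Gaussian elimination. We first show that an adversary can make them grow whichever column leaves.

### 3.1 The elimination game

Fix the constant $r=\lceil e^{10}\rceil$. A position is a family of vectors $g_i\in\mathbb R^r$, $i\in I$. In one round the adversary announces $u\in\mathbb R^I$ with no zero entry, and the player picks $j\in I$. The new position is
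$$g_i'=g_i-\frac{u_i}{u_j}\,g_j,\qquad i\in I\setminus\{j\}. \tag{3.1}$$

**Lemma 6 (Amplification).** *There are constants $c_1,d_0>0$ with the following property. For every $d\ge d_0$ there are $g_1,\dots,g_d\in[-1,1]^r$ from which the adversary can force, after $\lfloor d/2\rfloor$ rounds, an entry of absolute value at least $e^{c_1d}$.*

Against a fixed order of pivots one expects a random $u$ to work, since random triangular matrices are exponentially ill-conditioned [19]. The player, however, can search for a harmless pivot. We rescale the entries of $u$ so that the same gain is guaranteed for every pivot.

*Proof.* For an $r$-subset $T\subseteq I$, let $\Delta_T$ be the absolute determinant of $(g_i)_{i\in T}$. Let $\Psi$ be the average of $\log\Delta_T$ over all such $T$, and let $\Psi_j$ be its average over those containing $j$. We show that if $\Psi$ is finite and $|I|$ exceeds an absolute constant, then some $u$ gives $\Psi'\ge\Psi+1$ for every reply $j$.

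Put
$$x_i=\frac{|I|-1}{|I|}\,(\Psi_i-\Psi),\qquad u_i=e^{x_i}\xi_i,$$
where the $\xi_i$ are independent and uniform on $[-1,1]$. Note that $\sum_ix_i=0$.

Fix $j$ and an $r$-set $T\not\ni j$. By multilinearity,
$$|u_j|\,\Delta_T'=\Big|u_j\Delta_T+\sum_{i\in T}\pm u_i\Delta_{T-i+j}\Big|=\sigma_{T,j}\,|\zeta_{T,j}|,\qquad \sigma_{T,j}^2=\sum_{i\in T}e^{2x_i}\Delta_{T-i+j}^2,$$
with signs that do not depend on $\xi$. Here $\zeta_{T,j}$ is a multiple of $\xi_j$ plus the inner product of $(\xi_i)_{i\in T}$ with a unit vector. The AM–GM inequality gives
$$\log\sigma_{T,j}\ge\tfrac12\log r+\frac1r\sum_{i\in T}\big(x_i+\log\Delta_{T-i+j}\big).$$
Average this over $T\not\ni j$. The terms $x_i$ average to $-x_j/(|I|-1)$, and the logarithms average to $\Psi_j$. Also $\log|u_j|\le x_j$. Writing $Z_j$ for the average of $\log|\zeta_{T,j}|$, we obtain
$$\Psi'\ge\tfrac12\log r+\Psi_j-\frac{|I|}{|I|-1}\,x_j+Z_j\ge\Psi+5+Z_j. \tag{3.2}$$

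It remains to make $Z_j\ge-4$ for all $j$ at once. Ball's theorem [2] says that every hyperplane section of a unit cube has volume at most $\sqrt2$. So, given $\xi_j$, the density of $\zeta_{T,j}$ is at most $2^{-1/2}$. This implies
$$\mathbb E\big[\,|\zeta_{T,j}|^{-1/2}\mid\xi_j\big]\le2^{5/4}<e.$$
We now use Hoeffding's device for U-statistics [10]. Let $q=\lfloor(|I|-1)/r\rfloor$. Then $Z_j$ is the average of $\frac1q\sum_{l}\log|\zeta_{T_l,j}|$ over all families of $q$ disjoint $r$-sets $T_l\not\ni j$. Within a family the terms are independent given $\xi_j$. Jensen's inequality therefore gives $\mathbb Ee^{-qZ_j/2}\le e^q$, and so $\Pr(Z_j<-4)\le e^{-q}$. For large $|I|$ we have $|I|e^{-q}<1$, and the required $u$ exists.

To start the game, take independent uniform entries in $[-1,1]$. Then $\mathbb E\Psi$ is a finite constant depending only on $r$, so some starting position has $\Psi\ge-C$. After $\lfloor d/2\rfloor$ rounds, $\Psi\ge\lfloor d/2\rfloor-C$. By Hadamard's inequality some entry has absolute value at least $e^{\Psi/r}/\sqrt r$. This proves the lemma with $c_1=1/(4r)$. ∎

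### 3.2 From the game to a stream

*Proof of Theorem 5.* Let $\rho=\lfloor m/2n\rfloor$. The adversary stops at once if the stored columns ever fail to span those presented, since the stretch is then infinite.

*No spare slot.* Consider dimension $d\ge\max\{d_0,2r\}$ with exactly $d$ slots. We force stretch at least $\rho e^{c_1d}$ using at most $2\rho d$ columns. Let $G$ be the $d\times r$ matrix whose rows are the vectors of Lemma 6, and let $\theta=e^{-c_1d/2}$.

First present $e_1,\dots,e_d$, and then $\rho-1$ further copies of each. The rule must keep one copy of each.

Next present $\rho$ copies of each column of $\theta G$. If the rule keeps one of these in place of some $e_j$, then every copy of $e_j$ needs a coefficient of size at least $1/\theta$. The stretch is then at least $\rho\theta^{-2}$, and we stop. Otherwise all these columns are discarded.

Now play the game, with $I$ indexing the stored unit vectors. Scale the adversary's vector so that $\|u\|^2\ge\rho e^{c_1d}$, which does not affect (3.1), and present $\sum_{i\in I}u_ie_i$. If the rule discards this column, its coefficients alone give the required stretch, and we stop. If it discards an earlier column of this phase, it loses rank. So it must discard some $e_j$ with $j\in I$. The coefficients of the columns of $G$ on the remaining $e_i$ then change exactly by (3.1).

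After $\lfloor d/2\rfloor$ rounds the stretch is at least $\rho\theta^2e^{2c_1d}=\rho e^{c_1d}$. We have used at most $\rho d+\rho r+d/2\le2\rho d$ columns.

*General $k$.* Let $s=k-n$ and $d=\lfloor n/(2s+2)\rfloor$. If $d<\max\{d_0,2r\}$, then $n/(s+1)$ is bounded. Presenting $\lfloor m/n\rfloor$ copies of each $e_i$ gives stretch at least $\lfloor m/n\rfloor n^2/k$, which suffices.

Otherwise form $2s+2$ disjoint groups of $d$ coordinates, and present $e_1,\dots,e_n$. Call a group *ready* if exactly $d$ of its columns are stored. While the stored columns span $\mathbb R^n$, at most $s$ groups are not ready.

Continue the strategy above separately in each group, always sending the next column to a ready group whose game is unfinished. A group never holds more than $d+1$ columns. When it becomes ready again, it has made one legal move with $d$ slots.

When no ready group is unfinished, at least $s+1$ groups have stretch at least $\rho e^{c_1d}$. At most $2\rho n\le m$ columns have been presented. The total stretch is at least
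$$(s+1)\rho\, e^{c_1d}\ge\frac{m}{8(d+1)}\,e^{c_1d},$$
which proves the theorem. ∎

### 3.3 Implications: pivoting

A row pivoting rule has *panel width $b$* if, for each $i$, it chooses the pivots of the $i$th group of $b$ consecutive columns as a function of the first $ib$ columns. Partial pivoting has $b=1$, and the rules of [9, 12] are of this form.

**Corollary 7.** *Let $n\ge Cb$. For every deterministic rule of panel width $b$ there is an invertible $n\times n$ matrix with entries in $[-1,1]$ on which the rule either picks a zero pivot or produces a Schur complement entry of size at least $e^{c_1\lfloor n/b\rfloor}$.*

*Proof.* Form $b$ groups of $d=\lfloor n/b\rfloor$ rows, and play one game in each. The set $I$ consists of the group's rows that have not yet been pivots. Each panel contains one column per group: the adversary's vector $u$, scaled into $[-1,1]$ and extended by zeros.

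This column vanishes on all earlier pivot rows, so earlier elimination steps leave it unchanged. A nonzero pivot must lie in $I$, and eliminating with it performs the row operation (3.1) on all later columns.

After $\lfloor d/2\rfloor$ panels, these operations take some column of $G$, placed in the first group, to a vector with an entry of size at least $e^{c_1d}$ in a non-pivot row. Append that column of $G$. The columns chosen so far are linearly independent, and this is also true if we stopped early at a zero pivot. Complete them to an invertible matrix with coordinate vectors. ∎

## 4 Many Spare Slots and Accumulated Loss

Theorem 5 gives only a constant loss once $k\ge2n$. In this range small losses still compound along the stream.

**Theorem 8 (Lower bound for long streams).** *There is a constant $K_0$ with the following property. For $n\le k\le m$, let $K$ be the least even integer that is at least $\max\{K_0,16k/n\}$, and let*
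$$L=\Big\lfloor\frac{\log(m/n)}{10\log K}\Big\rfloor.$$
*Suppose $16K^{14}(L+1)\le n$. Then for every deterministic one-pass rule there is a matrix $A$ with*
$$\operatorname{St}(S_m;A)\ge c\,\frac{nm}k\Big(1+\frac c{\sqrt K}\Big)^L,\qquad \kappa(S_m;A)\ge\Big(1+\frac c{\sqrt K}\Big)^L.$$

The adversary splits the coordinates into blocks. For each block it tracks the total weight that the stored columns need in order to dominate the Gram matrix. It repeatedly compresses many blocks into one, and reuses the freed coordinates. When the rule thins out the compressed block, the required weight rises by a factor $1+c/\sqrt K$.

### 4.1 Reusing coordinates

In the *extended game*, the adversary may apply any linear map $T_t:\mathbb R^n\to\mathbb R^n$ to all earlier columns just before it presents a column $\tilde a_t$. Both $T_t$ and $\tilde a_t$ are functions of $S_1,\dots,S_{t-1}$.

**Lemma 9.** *Suppose a strategy in the extended game forces $\operatorname{St}>x$ and $\kappa>y$ against every legal sequence of sets, and never maps a nonzero column to zero. Then an ordinary adversary can force the same inequalities.*

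*Proof.* There are finitely many sequences $(S_1,\dots,S_m)$. So for all small $\zeta>0$, every map $T_t^\zeta=T_t+\zeta I$ that can occur is invertible. Present
$$a_t=(T_t^\zeta\cdots T_1^\zeta)^{-1}\tilde a_t.$$
Multiplying the resulting matrix by $T_m^\zeta\cdots T_1^\zeta$ changes neither $\operatorname{St}$ nor $\kappa$. For each fixed sequence of sets, the product converges as $\zeta\to0$ to the final matrix of the extended game.

If the stretch were at most $x$ along a sequence $\zeta\to0$, the minimizers $X$ in (1.1) would have a limit point. This would give stretch at most $x$ in the extended game. The same argument applies to the weights in (1.3). They stay bounded on columns with a nonzero limit, and all other columns are identically zero. By finiteness, one small $\zeta$ works for every sequence of sets. ∎

### 4.2 Merging blocks

Set
$$D=K^4,\qquad q=K^{10},\qquad \eta=c_0/\sqrt K,$$
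where $c_0\in(0,1)$ is the constant from Lemma 12 in Appendix B. The compression is given by a Gaussian matrix, and its properties are proved in that appendix.

**Lemma 10 (Merging).** *Let $K\ge K_0$ be even and $\Lambda>0$. Let $x_i$ be at most $qKD$ vectors in $\mathbb R^{qD}$ of norm at most one. Let $H\succeq0$ satisfy $\operatorname{tr}H=q\Lambda$ and $\operatorname{tr}H^2\le q\Lambda^2$. Then some $G\in\mathbb R^{D\times qD}$ has the following properties.*

- *(a) $\|Gx_i\|^2\le2D$ for all $i$.*
- *(b) $GHG^\top\succeq(1-\eta/4)\,q\Lambda I$.*
- *(c) If $w\ge0$ has at most $KD$ nonzero entries and $\sum_iw_i(Gx_i)(Gx_i)^\top\succeq GHG^\top$, then $\sum_iw_i\ge(1+\eta/2)\,q\Lambda$.*

*Proof of Theorem 8.* We play the extended game. Let $\rho=\lfloor m/(nq^L)\rfloor\ge1$, so that $m/2\le n\rho q^L\le m$. Form $B=\lfloor n/(D+1)\rfloor$ blocks of $D+1$ coordinates. Then
$$B\ge\frac n{4D}\ge4q(L+1).$$

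Each column belongs to one block. It vanishes outside that block and has the form $(v_i,1)$ inside it, with $v_i\in\mathbb R^D$. For a block $b$, write $M_b=\sum v_iv_i^\top$, summed over all its columns, stored or not. Call a block *light* if at most $KD$ of its columns are stored. At any time, at most $k/(KD)\le B/4$ blocks are not light.

Each block has a level $l\in\{0,\dots,L\}$. Put
$$\Lambda_l=\rho Dq^l(1+\eta/2)^l.$$
We maintain that a block of level $l$ has $\rho Dq^l$ columns, that $M_b\succ0$, and that the following hold whenever the block is light.

- **(I1)** If $w\ge0$ is supported on its stored columns and $\sum w_iv_iv_i^\top\succeq M_b$, then $\sum w_i\ge\Lambda_l$.
- **(I2)** Its stretch is at least $\Lambda_l/(4K)$.

To verify (I2) we use one observation. If $M_b\succeq\mu I$ and the stored vectors satisfy $\sum\|v_i\|^2\le\sigma$, then
$$\text{stretch of the block}\ \ge\ \mu D^2/\sigma. \tag{4.1}$$
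This follows by deleting the last coordinate and using $\operatorname{tr}P^{-1}\ge D^2/\operatorname{tr}P$ for $P\succ0$.

*Level zero.* To fill an empty block, present $\rho$ copies of $(e_i,1)$ for each $i\le D$. Then $M_b=\rho I$. Taking traces gives (I1), and (4.1) gives (I2). We begin by filling every block in this way.

*A merge.* Suppose $q$ light blocks have a common level $l<L$. For each of them there is $Y_b\succeq0$ with
$$v_i^\top Y_bv_i\le1\ \text{ for its stored columns},\qquad \operatorname{tr}(Y_bM_b)=\Lambda_l.$$
Indeed, if the stored $v_i$ span $\mathbb R^D$, then minimizing $\sum w_i$ in (I1) is a strictly feasible semidefinite program, and we scale down an optimal dual solution. If they do not span, we take a multiple of $zz^\top$ with $z\ne0$ orthogonal to all of them.

Let $x_i$ be the vectors $Y_b^{1/2}v_i$ of the stored columns, placed in the direct sum of the $q$ copies of $\mathbb R^D$. Let $H=\bigoplus_bY_b^{1/2}M_bY_b^{1/2}$. Lemma 10 applies with $\Lambda=\Lambda_l$ and gives a matrix $G$. On the coordinates of these $q$ blocks, apply the linear map
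$$\big((y_b,s_b)\big)_b\ \longmapsto\ \Big(G\,\big(Y_b^{1/2}y_b\big)_b,\ \sum_bs_b\Big),$$
with values in the first of them. Leave all other coordinates unchanged.

The first block now holds all $\rho Dq^{l+1}$ columns, each with last coordinate one, and its matrix $M_b$ is $GHG^\top$. Give it level $l+1$. Until it is merged again, its set of stored columns can only shrink. So (c) gives (I1). By (a), (b) and (4.1), its stretch when light is at least
$$\frac{(1-\eta/4)\,q\Lambda_l\,D^2}{2D\cdot KD}\ge\frac{\Lambda_{l+1}}{4K},$$
which is (I2). The other $q-1$ blocks are now empty, and we fill them at level zero.

*The end of the game.* Merge as long as possible. The number of columns increases with each merge and never exceeds $B\rho Dq^L\le m$, so the process stops. Pad the stream with zero columns.

When the merges stop, at most $qL\le B/4$ light blocks have level below $L$. Hence at least $B/2$ blocks are light and of level $L$. By (I2),
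$$\operatorname{St}\ge\frac B2\cdot\frac{\Lambda_L}{4K}\ge\frac m{64K}\,(1+\eta/2)^L.$$

Now take any weights satisfying (1.3), and consider one of these blocks. The lower inequality and (I1) show that its weights sum to at least $\Lambda_L$. The upper inequality, read on its last coordinate, shows that they sum to at most $\kappa\rho Dq^L$. Thus $\kappa\ge(1+\eta/2)^L$.

Every nonzero column keeps a coordinate equal to one, so Lemma 9 applies. It transfers both bounds to ordinary streams with slightly smaller constants. (For $L=0$ the bound on $\kappa$ is trivial.) Since $K\le Ck/n$, the theorem follows. ∎

### 4.3 Implications: the number of slots

**Corollary 11.** *Let $n$ be sufficiently large, $m\ge n^2$ and $0<\varepsilon\le1$. Suppose $X:=\varepsilon^{-1}\log m\le n^{1/30}$. The least $k\ge n$ for which a deterministic one-pass rule guarantees $\kappa\le1+\varepsilon$ satisfies*
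$$c\,\frac{nX^2}{\log^2X}\le k\le C\,nX^2.$$
*The same bounds hold, with $X=\log m$, for guaranteeing stretch at most $C'nm/k$. Here $C'$ is any sufficiently large constant, and $c$ may depend on $C'$.*

*Proof.* The upper bounds follow from Theorems 4 and 2.

For the lower bounds we may assume $k\le nX^2$, so that $K\le CX^2$. For large $n$ this gives $16K^{14}(L+1)\le CX^{29}\le n$ and $10\log K\le\log(m/n)$. Hence Theorem 8 applies, with $L\ge c\log m/\log X$. The guarantee $\kappa\le1+\varepsilon$ forces $L/\sqrt K\le C\varepsilon$. The stretch guarantee forces $L/\sqrt K$ to be bounded in terms of $C'$. In both cases $K\ge cX^2/\log^2X$, and $k\ge cnK$. ∎

## 5 Conclusion

The guarantee of dual volume sampling can be met in one pass, and it can be met deterministically, but not both at once. With few spare slots the price is exponential, and the same obstruction applies to every deterministic panel rule for Gaussian elimination. With many spare slots the price is a power of the stream length, and it becomes constant at about $n\log^2m$ slots.

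Two gaps remain. The exponents in Theorems 2 and 8 differ by a factor $\log(2k/n)$ when $k\ge2n$. When $k-n=o(n)$ and $m\gg n$, the exponents in Theorems 2 and 5 differ by a factor $\log(m/n)$.

## Appendix A: Rank-one Updates

*Proof of Lemma 3.* For part 1, suppose first that $a$ is outside the common range. After an invertible change of coordinates, $a$ is orthogonal to that range. The spectrum of $N^{-1}M$ then gains one eigenvalue equal to $1$, and its other nonzero eigenvalues are unchanged.

In all remaining cases we restrict to the range and assume $M,N\succ0$. The pair of quadratic forms $(M+aa^\top,N+aa^\top)$ is the restriction of $(M\oplus1,N\oplus1)$ to the subspace $\{(x,a^\top x)\}$. By Courant–Fischer, restriction does not increase the $i$th largest generalized eigenvalue. This proves part 1.

For the other parts, let $B\succ0$, $b\ne0$, $\ell=b^\top B^{-1}b$ and $h=b^\top B^{p-1}b$. For $\tau>-1/\ell$ define
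$$F(\tau)=\tfrac1p\operatorname{tr}\big[(B+\tau bb^\top)^p\big],\qquad \mu_i=b^\top(B+\tau bb^\top)^ib.$$
Then $F'=\mu_{p-1}$ and $\mu_{-1}=\ell/(1+\tau\ell)$. The sequence $(\mu_i)$ is log-convex, so
$$F''=\sum_{i=0}^{p-2}\mu_i\mu_{p-2-i}\le(p-1)\mu_{-1}\mu_{p-1}=\frac{(p-1)\ell}{1+\tau\ell}\,F'.$$
Hence $F'(\tau)/(1+\tau\ell)^{p-1}$ is nonincreasing, and it equals $h$ at $\tau=0$. Integrating gives, for either sign of $\tau$,
$$F(\tau)-F(0)\le h\,\frac{(1+\tau\ell)^p-1}{p\ell}. \tag{A.1}$$

We may assume $v\neq0$. For part 2, take $B=M^{1/2}N^{-1}M^{1/2}$ and $b=M^{1/2}N^{-1}v$. By Sherman–Morrison, the two updates correspond to $\tau=1/(1-\ell)$ and $\tau=-1/(1+\ell)$. For part 3, take $B=N^{-1/2}MN^{-1/2}$ and $b=N^{-1/2}v$, with $\tau=-1$ and $\tau=y$. All four bounds follow from (A.1) and the inequalities
$$(1+x)^p\le(1-x)^{-p}\le\frac1{1-px},\qquad (1-x)^p\le(1+x)^{-p}\le\frac1{1+px},$$
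which hold for $0\le x<1/p$. ∎

## Appendix B: Gaussian Compression

We use two standard facts [7].

- If $F$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\Pr(F\le\mathbb EF-x)\le e^{-x^2/(2\beta^2)}$.
- For $d\le r$, all singular values of a $d\times r$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt r$, except with probability $2e^{-x^2/2}$.

**Lemma 12.** *There is $c_0\in(0,1)$ with the following property. Let $K\ge1$ be an integer, let $D$ be even, and put $\eta=c_0/\sqrt K$. Let $W\succeq0$ have rank at most $KD$ and trace at most one. If $G$ is a standard Gaussian matrix with $D$ rows, then*
$$\Pr\big(GWG^\top\succeq(1-\eta)I\big)\le e^{-\eta^2D^2/32}.$$

*Proof.* Put $d=D/2$ and $r=KD$. By rotation invariance, $GWG^\top$ has the law of $\sum_{i\le r}\omega_ig_ig_i^\top$. Here $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of $W$, padded with zeros, and the $g_i$ are independent standard Gaussian vectors.

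Condition on $g_1,\dots,g_d$, and restrict to a $d$-dimensional subspace orthogonal to them. The remaining weights are at most $1/d$. Adding terms and raising weights can only increase the probability. So it suffices to bound $\Pr(X\succeq(1-\eta)I)$ for
$$X=\sum_{i=1}^r\omega_ig_ig_i^\top,\qquad g_i\sim\mathcal N(0,I_d),\qquad 0\le\omega_i\le\frac1d,\qquad \sum_i\omega_i=1.$$

Let $F=\operatorname{tr}(I-X)_+$ be the sum of the positive eigenvalues of $I-X$. Its mean is a convex symmetric function of $\omega$, so it is smallest at $\omega_i=1/r$. For those weights, $Y=X-I$ satisfies
$$\mathbb E\operatorname{tr}Y=0,\qquad \mathbb E\operatorname{tr}Y^2=\frac{d(d+1)}r,\qquad \mathbb E\operatorname{tr}Y^4\le d\,\mathbb E\|Y\|_2^4\le Cd\Big(\frac dr\Big)^2.$$
The last bound follows by integrating the singular value tail above. By Hölder's inequality,
$$\mathbb EF\ge\tfrac12\,\mathbb E\operatorname{tr}|Y|\ge\frac{(\mathbb E\operatorname{tr}Y^2)^{3/2}}{2\,(\mathbb E\operatorname{tr}Y^4)^{1/2}}\ge\frac{c\,d}{\sqrt K}.$$
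Choose $c_0$ so that the right side is at least $2\eta d$.

Return to general $\omega$. We have $F=\sum_{i\le d}(1-s_i^2)_+$, where the $s_i$ are the singular values of the matrix with columns $\sqrt{\omega_j}\,g_j$. The function $(1-s^2)_+$ is $2$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Since $\omega_j\le1/d$, the function $F$ is $2$-Lipschitz in $(g_j)$. The event $X\succeq(1-\eta)I$ implies $F\le\eta d$, which has probability at most $e^{-\eta^2d^2/8}$. ∎

*Proof of Lemma 10.* Take $G$ standard Gaussian. We show that each property fails with probability tending to zero as $K\to\infty$, uniformly in the data. This determines $K_0$.

There are at most $qKD=K^{15}$ vectors. By the chi-squared tail bound, (a) fails with probability at most $K^{15}e^{-D/8}$.

For (b), we have
$$\mathbb E\|GHG^\top-q\Lambda I\|_F^2=D(D+1)\operatorname{tr}H^2\le2D^2q\Lambda^2.$$
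By Markov's inequality, (b) fails with probability at most $32D^2/(\eta^2q)=32/(c_0^2K)$.

For (c), consider the vectors $w\ge0$ that have at most $KD$ nonzero entries, have sum at most one, and whose entries are multiples of $\eta/(4KD)$. Their number is at most
$$(K^{15}+1)^{4KD/\eta}=\exp\big(O(K^{11/2}\log K)\big).$$
Lemma 12 applies to each matrix $\sum_iw_ix_ix_i^\top$ and gives the probability bound $\exp(-c_0^2K^7/32)$. So, with probability tending to one, none of these $w$ satisfies
$$\sum_iw_i(Gx_i)(Gx_i)^\top\succeq(1-\eta)I. \tag{B.1}$$
Rounding the nonzero entries of a vector up to this grid preserves (B.1), and adds at most $\eta/4$ to the sum if there are at most $KD$ of them. Hence every $w\ge0$ with at most $KD$ nonzero entries that satisfies (B.1) has sum greater than $1-\eta/4$.

Finally, let $w$ be as in (c). By (b), the vector $\frac{1-\eta}{(1-\eta/4)q\Lambda}\,w$ satisfies (B.1). Therefore
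$$\sum_iw_i\ge\frac{(1-\eta/4)^2}{1-\eta}\,q\Lambda\ge(1+\eta/2)\,q\Lambda.\qquad∎$$
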